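\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hTheta}{\widehat{\Theta}}
\newcommand{\tX}{\widetilde{X}}

\begin{document}

\title[A short stability proof for mirror-descent adaptive control]
{Discrete-Time Adaptive Control via Mirror Descent:\\
A Short Stability Proof by One-Step Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boveiri and Mohajerin Esfahani recently proved that mirror descent with a
Polyak-type step size yields bounded signals, asymptotic tracking, and a
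geometry-dependent regret bound for discrete-time systems with matched
uncertainty and a linearly growing regressor. This paper gives a shorter proof,
with the same hypotheses and the same regret constant. Since the parameter
estimate is bounded, the denominator of the step size is at most quartic in the
current tracking error. A fourth root then turns the descent inequality into a
scalar contraction for that error. Convergence follows directly, and
boundedness of the state is a consequence. No estimate over past residuals and
no argument by contradiction are needed. The same contraction also gives an
explicit transient bound.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem description}

We study the adaptive control problem of Boveiri and Mohajerin
Esfahani~\cite{BM}. The plant is
\begin{equation}\label{eq:plant}
 X_{t+1}=\mathcal{A}(X_t)+\cB\bigl(\Theta\Psi(X_t,t)+U_t\bigr),
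\end{equation}
with state $X_t\in\R^{n_1\times n_2}$ and input $U_t\in\R^{m\times n_2}$. The
linear operators $\mathcal{A}$, $\cB$ and the regressor $\Psi$, which takes
values in $\R^{k\times n_2}$, are known. The matrix $\Theta\in\R^{m\times k}$
is not. We abbreviate $\Psi_t:=\Psi(X_t,t)$.

\begin{assumption}[Linear growth]\label{ass:growth}
There are $c_1,c_2\ge0$, possibly unknown, such that
$\|\Psi(X,t)\|_\F\le c_1+c_2\|X\|_\F$ for all $X$ and $t$.
\end{assumption}

Fix a linear feedback $\mathcal{K}$ for which
$\cM:=\mathcal{A}-\cB\mathcal{K}$ is Schur stable, and a bounded reference
input $U^{\rm d}_t$. The state should follow the reference model
\begin{equation}\label{eq:reference}
 X^{\rm d}_{t+1}=\cM(X^{\rm d}_t)+\cB(U^{\rm d}_t).
\end{equation}

\textbf{Control law.} With $\hTheta_t$ denoting the current estimate of
$\Theta$, the input is
\begin{equation}\label{eq:control}
 U_t=-\mathcal{K}(X_t)-\hTheta_t\Psi_t+U^{\rm d}_t .
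\end{equation}
Subtracting \eqref{eq:reference} from \eqref{eq:plant} shows that the tracking
error $E_t:=X_t-X^{\rm d}_t$ obeys
\begin{equation}\label{eq:error}
 E_{t+1}=\cM(E_t)+\tX_{t+1},
 \qquad
 \tX_{t+1}:=\cB\bigl((\Theta-\hTheta_t)\Psi_t\bigr).
\end{equation}
The residual $\tX_{t+1}$ can thus be computed at time $t+1$. So can the loss
and its gradient with respect to the estimate,
\begin{equation}\label{eq:loss}
 J_t:=\tfrac12\|\tX_{t+1}\|_\F^2,
 \qquad
 G_t:=-\cB^\top(\tX_{t+1})\Psi_t^\top .
\end{equation}
The regret over the horizon $T$ is
$\operatorname{Reg}(T):=\sum_{t=0}^{T-1}J_t$.

\subsection{Contributions}

\textbf{Parameter update law.} We analyze the law of \cite{BM} without
modification. Its mirror map $f:\R^{m\times k}\to\R\cup\{+\infty\}$ is proper,
lower semicontinuous, and $\mu$-strongly convex for an arbitrary norm
$\|\cdot\|$, with $\mu>0$ and $\Theta\in\operatorname{dom}f$. It need not be
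differentiable. Given $Z_0\in\partial f(\hTheta_0)$ and a bounded sequence
$\epsilon_{t+1}\ge0$, the update is
\begin{equation}\label{eq:update}
\boxed{\;
\begin{aligned}
 Z_{t+1}&=Z_t-\eta_{t+1}G_t, &\qquad \hTheta_{t+1}&=\nabla f^*(Z_{t+1}),\\
 \eta_{t+1}&=2\mu J_t/N_t, & N_t&:=\epsilon_{t+1}+\|G_t\|_*^2 .
\end{aligned}\;}
\end{equation}
If $N_t=0$, then $G_t=0$ and the step size has no effect; we set
$\eta_{t+1}=0$.

\textbf{(i) Stability and state convergence.} Our main contribution is a short
proof that $X_t$ and $\hTheta_t$ are bounded and $E_t\to0$
(Theorem~\ref{thm:stability}, which is \cite[Theorem~1]{BM}). We show that, in
a norm $|\cdot|$ in which $\cM$ contracts by a factor $\gamma<1$,
\[
 |E_{t+1}|\le(\gamma+\delta_t)|E_t|+\delta_t
 \qquad\text{with }\delta_t\to0 .
\]
Summing a geometric series then finishes the proof.

\textbf{(ii) Performance.} The first step of that proof also gives the regret
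bound behind the near dimension-free guarantees of \cite{BM}
(Theorem~\ref{thm:regret}, which is \cite[Theorem~3]{BM}).

\textbf{(iii) An explicit transient bound.} As a by-product, we bound
$\sup_t|E_t|$ and $\sum_t|E_t|^4$ in terms of the initial data
(Corollary~\ref{cor:transient}). The exponent $4$ cannot be lowered.

\subsection{Motivation and related literature}

The difficulty in the stability theorem is a circularity. The update makes the
residual small only relative to $N_t$, and $N_t$ grows with the state, which
the residual drives. The proof in \cite{BM}, the only earlier one that we know,
first derives a descent inequality and then breaks the circle in three stages.
An auxiliary lemma unrolls the state recursion to bound $N_t$ in terms of the
largest residual so far \cite[Lemma~2]{BM}. A contradiction along a subsequence
of record times, modeled on the key technical lemma of adaptive control
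\cite{GRC}, \cite[Lemma~6.2.1]{GS}, shows that the residuals are bounded and
hence vanish. Finally, a theorem on linear systems with vanishing inputs gives
tracking.

The proof below replaces these three stages with one scalar inequality. What
makes this possible is the boundedness of $\hTheta_t$, which is established in
\cite{BM} but not used in the rest of that proof. It allows $N_t$ to be bounded
through the \emph{current} tracking error alone.

\textbf{Perturbation arguments.} That a stable linear recursion tolerates
perturbations which are small relative to its state is a classical principle
\cite{Perron}, and it is well known in adaptive control. Miller and Shahab
\cite{MS} apply it to the projection algorithm through a transition-matrix
lemma of Kreisselmeier \cite{Kreisselmeier}. Closest to our argument is that of
Fisher and Annaswamy \cite[Appendix~B]{FA}, who compare the prediction error
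with the current state. They distinguish two cases, bound the state with a
quadratic Lyapunov function, and deduce tracking afterwards. Their laws are
Euclidean and normalized by the regressor, whereas $N_t$ contains the residual
itself. Our quartic bound deals with this difference. Comparing the residual
with $1+|E_t|$ then removes both the case distinction and the separate
boundedness stage.

\textbf{Mirror descent.} We claim no novelty for the descent inequality, which
is \cite[(22)]{BM}, or for the Cauchy--Schwarz step that turns it into a regret
bound, which is also in \cite{BM}. We derive the inequality by the standard
three-point computation \cite{CT,BT}, so the smoothness estimate for $f^*$ used
in \cite{BM} is not required. Related inequalities for Polyak-type mirror steps
appear in \cite{DOrazio,GLW}.

\textbf{Paper structure.} Section~\ref{sec:example} shows on a scalar system
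why fourth powers appear. Section~\ref{sec:main} contains the complete proofs
of both theorems. Section~\ref{sec:transient} derives the transient bound, and
Section~\ref{sec:conclusions} concludes.

\textbf{Notation.} We write $\langle P,Q\rangle=\operatorname{Tr}(P^\top Q)$,
$\|\cdot\|_\F$ for the Frobenius norm, $\|\cdot\|_*$ for the dual of
$\|\cdot\|$, $\cB^\top$ for the adjoint of $\cB$, and $f^*$ for the Fenchel
conjugate of $f$. The statement $P_t=\cO(a_t)$ means that the norm of $P_t$ is
at most a constant times $a_t$ for all $t\ge0$. All spaces are finite
dimensional, so this does not depend on the choice of norm.

\section{Motivating Example: Why Fourth Powers Appear}\label{sec:example}

Consider the scalar plant $x_{t+1}=\theta\psi_t+u_t$ with
$u_t=-\widehat\theta_t\psi_t$ and zero reference. Take $\theta=1$,
$\widehat\theta_0=0$, $f(z)=z^2/2$, $\mu=1$, and $\epsilon_{t+1}=1$. For
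$a_t:=\theta-\widehat\theta_t$, the law \eqref{eq:update} gives
\[
 x_{t+1}=a_t\psi_t,
 \qquad
 a_{t+1}=\frac{a_t}{1+a_t^2\psi_t^4},
 \qquad\text{so}\qquad
 \exp\Bigl(-\sum_{i<t}\psi_i^4\Bigr)\le a_t\le1 .
\]
Let $0<p<4$ and $\psi_t=(t+1)^{-1/p}$. Then $a_t$ stays bounded away from zero,
and $\sum_t|x_t|^p=\infty$. In particular, the square summability familiar from
normalized gradient laws fails here. This suggests measuring the closed-loop
signals in fourth powers.

\section{One-Step Contraction for Mirror Updates}\label{sec:main}

\subsection{Preliminaries}

Strong convexity of $f$ means that its Bregman divergence satisfies
\begin{equation}\label{eq:strong}
 D_f(P,Q;Z):=f(P)-f(Q)-\langle Z,P-Q\rangle\ge\tfrac{\mu}{2}\|P-Q\|^2
\end{equation}
for $P\in\operatorname{dom}f$ and $Z\in\partial f(Q)$. For such $f$, the
conjugate is differentiable everywhere, and $Q=\nabla f^*(Z)$ holds exactly
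when $Z\in\partial f(Q)$ \cite[Theorems~23.5 and~26.3]{Rockafellar}. Thus
\eqref{eq:update} is well defined, and $Z_t\in\partial f(\hTheta_t)$ for all
$t$.

We measure states in the usual norm adapted to $\cM$. Fix $\gamma<1$ larger
than the spectral radius of $\cM$, and put
\begin{equation}\label{eq:norm}
 |X|:=\sum_{j\ge0}\gamma^{-j}\|\cM^j(X)\|_\F,
 \qquad\text{so that}\qquad
 |\cM(X)|\le\gamma|X| .
\end{equation}
The series converges by the root test, and the inequality follows by shifting
the index. Lastly, for $0\le r<1$ and $b\ge0$, summing a geometric series gives
\begin{equation}\label{eq:geometric}
 a_{t+1}\le ra_t+b\quad(t\ge t_0)
 \qquad\Longrightarrow\qquad
 a_t\le r^{\,t-t_0}a_{t_0}+\frac{b}{1-r}\quad(t\ge t_0).
\end{equation}
In particular, $X^{\rm d}_t$ is bounded: take $a_t=|X^{\rm d}_t|$, $r=\gamma$,
and $b=\sup_t|\cB(U^{\rm d}_t)|$.

\subsection{Closed-loop stability and regret}

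\begin{theorem}[Stability and convergence]\label{thm:stability}
Under Assumption~\ref{ass:growth}, along every trajectory of the closed loop
\eqref{eq:plant}, \eqref{eq:control}, \eqref{eq:update}, the state $X_t$ and
the estimate $\hTheta_t$ are bounded uniformly in $t$, and
$\|X_t-X^{\rm d}_t\|_\F\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: descent.} By \eqref{eq:error} and \eqref{eq:loss},
\begin{equation}\label{eq:inner}
 \langle G_t,\hTheta_t-\Theta\rangle
 =\bigl\langle\tX_{t+1},\cB\bigl((\Theta-\hTheta_t)\Psi_t\bigr)\bigr\rangle
 =2J_t .
\end{equation}
So $G_t=0$ forces $J_t=0$, and $\eta:=\eta_{t+1}$ satisfies $\eta N_t=2\mu J_t$
even when $N_t=0$. Let $V_t:=D_f(\Theta,\hTheta_t;Z_t)\ge0$ and
$H:=\hTheta_{t+1}-\hTheta_t$. Substituting $Z_{t+1}=Z_t-\eta G_t$ into
$V_{t+1}$ gives
\begin{align*}
 V_t-V_{t+1}
 &=D_f(\hTheta_{t+1},\hTheta_t;Z_t)
   +\eta\langle G_t,\,H+\hTheta_t-\Theta\rangle\\
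 &\ge\tfrac{\mu}{2}\|H\|^2-\eta\sqrt{N_t}\,\|H\|+2\eta J_t
 \;\ge\;2\eta J_t-\frac{\eta^2N_t}{2\mu}\;=\;\eta J_t\;\ge\;0 .
\end{align*}
The first inequality uses \eqref{eq:strong}, \eqref{eq:inner}, and
$\|G_t\|_*\le\sqrt{N_t}$; the second minimizes over $\|H\|$. Hence $V_t$ is
nonincreasing, and multiplication by $N_t$ yields
\begin{equation}\label{eq:descent}
 \tfrac{\mu}{2}\|\tX_{t+1}\|_\F^4=2\mu J_t^2\le N_t\,(V_t-V_{t+1}).
\end{equation}
Moreover, $\hTheta_t$ is bounded, because
$\frac{\mu}{2}\|\Theta-\hTheta_t\|^2\le V_t\le V_0$.

\emph{Step 2: contraction.} Let $w_t:=1+|E_t|$. Since $X^{\rm d}_t$ is bounded,
Assumption~\ref{ass:growth} gives $\Psi_t=\cO(w_t)$. Since $\hTheta_t$ and
$\epsilon_{t+1}$ are bounded and $w_t\ge1$, the definitions \eqref{eq:error},
\eqref{eq:loss}, and \eqref{eq:update} give in turn
\[
 \tX_{t+1}=\cO(w_t),\qquad G_t=\cO(w_t^2),\qquad N_t=\cO(w_t^4).
\]
Insert the last bound into \eqref{eq:descent} and take fourth roots. For some
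constant $c>0$, we obtain
\begin{equation}\label{eq:delta}
 |\tX_{t+1}|\le\delta_tw_t,
 \qquad
 \delta_t:=\bigl(c\,(V_t-V_{t+1})\bigr)^{1/4},
\end{equation}
and $\delta_t\to0$ because $V_t$ converges. By \eqref{eq:error} and
\eqref{eq:norm},
\begin{equation}\label{eq:contraction}
 |E_{t+1}|\le\gamma|E_t|+\delta_t\bigl(1+|E_t|\bigr).
\end{equation}
Fix $\delta\in(0,1-\gamma)$. We have $\delta_t\le\delta$ for all large $t$, so
\eqref{eq:geometric} with $r=\gamma+\delta$ and $b=\delta$ gives
$\limsup_t|E_t|\le\delta/(1-\gamma-\delta)$. Letting $\delta\downarrow0$ shows
that $E_t\to0$. In particular, $X_t=X^{\rm d}_t+E_t$ is bounded.
\end{proof}

Step~1 does not use Assumption~\ref{ass:growth}, and it is all that the
finite-time guarantee requires.

\begin{theorem}[Regret bound]\label{thm:regret}
For every $T\ge1$, the closed loop \eqref{eq:plant}, \eqref{eq:control},
\eqref{eq:update} satisfies
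\begin{equation}\label{eq:regret}
 \operatorname{Reg}(T)\le
 \sqrt{\frac{D_f(\Theta,\hTheta_0;Z_0)}{2\mu}
 \sum_{t=0}^{T-1}\bigl(\epsilon_{t+1}+\|G_t\|_*^2\bigr)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:descent}, the Cauchy--Schwarz inequality, and $V_T\ge0$,
\[
 \sqrt{2\mu}\sum_{t<T}J_t
 \le\sum_{t<T}\sqrt{(V_t-V_{t+1})N_t}
 \le\Bigl(V_0\sum_{t<T}N_t\Bigr)^{1/2}. \qedhere
\]
\end{proof}

\begin{remark}[Structured parameters]
Equivalence of norms enters only in Step~2, so it adds no dimension-dependent
factor to \eqref{eq:regret}. The bounds of \cite{BM} for sparse, low-rank, and
simplex-type parameters come from evaluating $\mu$ and
$D_f(\Theta,\hTheta_0;Z_0)$ for particular mirror maps, and those evaluations
apply unchanged. For density matrices, \cite{BM} works in the space of
symmetric matrices and replaces $G_t$ by $(G_t+G_t^\top)/2$. This preserves
\eqref{eq:inner} and the bound $G_t=\cO(w_t^2)$, which are the only properties
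of $G_t$ used above. Both proofs therefore cover that variant too.
\end{remark}

\section{Extension to an Explicit Transient Bound}\label{sec:transient}

So far we have used only that $\delta_t\to0$. Using also that
$\sum_t\delta_t^4$ telescopes gives a quantitative statement. The argument is a
discrete Gronwall estimate, in the spirit of the logarithmic Lyapunov functions
used by Akhtar and Bernstein \cite{AB}.

\begin{corollary}[Transient bound]\label{cor:transient}
In the setting of Theorem~\ref{thm:stability}, let $C:=8c/(1-\gamma)^3$, with
$c$ as in \eqref{eq:delta}. Then, for every $T\ge0$,
\[
 |E_T|^4+(1-\gamma)\sum_{t<T}|E_t|^4
 \le\bigl(1+|E_0|^4\bigr)\exp\bigl(C\,D_f(\Theta,\hTheta_0;Z_0)\bigr)-1 .
\]
\end{corollary}

\begin{proof}
For $a,b\ge0$, convexity gives $(\gamma a+b)^4\le\gamma a^4+(1-\gamma)^{-3}b^4$
and $(1+a)^4\le8(1+a^4)$. Let
$S_t:=1+|E_t|^4+(1-\gamma)\sum_{i<t}|E_i|^4$. Raising \eqref{eq:contraction} to
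the fourth power yields
\[
 S_{t+1}-S_t=|E_{t+1}|^4-\gamma|E_t|^4\le C\,(V_t-V_{t+1})\,S_t .
\]
Hence $S_{t+1}\le S_te^{C(V_t-V_{t+1})}$, and so $S_T\le S_0e^{CV_0}$.
\end{proof}

In Step~2, the constant $c$ does not depend on $X_0$, and it depends on
$(\Theta,\hTheta_0,Z_0)$ only through an upper bound on $V_0$. The state is
therefore bounded uniformly over all initial conditions with bounded $|E_0|$
and $V_0$. The example of Section~\ref{sec:example} shows that
$\sum_t|E_t|^p$ can diverge for each $0<p<4$.

\section{Conclusions and Future Directions}\label{sec:conclusions}

The stability and regret theorems of \cite{BM} both follow quickly from the
descent inequality \eqref{eq:descent}. Its square root gives the regret bound,
and its fourth root gives a contraction for the tracking error.

Two questions remain. The constant in Corollary~\ref{cor:transient} may depend
on the dimension, and we do not know whether the exponential dependence on the
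initial divergence is necessary. Also, process noise destroys the identity
\eqref{eq:inner}, so the stochastic problem raised in \cite{BM} is not settled
by this argument.

\end{document}
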